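\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\E{\mathbb E}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\oz{\bar z}
\def\ox{\bar x}
\def\tr{\mathop{\rm tr}}
\def\h{\hfill$\square$}
\def\pf{\noindent{\bf Proof.} }
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf A D.C. ALGORITHM WITH GLOBAL GUARANTEES IN ARBITRARY DIMENSION\\
FOR A LOCATION PROBLEM INVOLVING SETS}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We minimize a sum of distances to closed convex sets with weights of both signs. An, Nam and Yen gave an algorithm for this problem whose limit points are critical. We give one whose limit points are critical and also globally optimal up to a prescribed accuracy $\ve$. It needs neither their disjointness assumption nor their infinite inner loop. When the constraint set is a ball or the whole space, the work to reach accuracy $\ve$ is a polynomial in the dimension and in the number of sets, multiplied by $\exp(\widetilde O(\ve^{-2}))$ for balls and half-spaces, by $\exp(\widetilde O(r/\ve))$ for convex sets of dimension $r\ge1$, and by $\exp(\widetilde O(\ve^{-3/5}))$ for points. Under the randomized Exponential Time Hypothesis, the first two exponents are optimal, and $3/5$ cannot be replaced by a number below $1/2$.}

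\medskip
\noindent{\bf Key words.} d.c. programming, location with attraction and repulsion, global optimization, approximation scheme, Weiszfeld algorithm.

\section{Introduction and Problem Formulation}

In the Fermat--Torricelli problem one places a facility so that its total distance to several given points is least. The problem is convex. It is traditionally solved by the iteration of Weiszfeld \cite{W}, whose convergence was clarified by Kuhn \cite{K}, and it can now be solved to high accuracy in nearly linear time in any dimension \cite{CLMPS}.

\medskip
Convexity is lost when some of the points repel the facility. Global methods for this model were developed in \cite{CHJT,MF,TAZ}; they are aimed at the plane. An, Nam and Yen \cite{ANY} replaced the points by sets and allowed any dimension.

\medskip
For a nonempty closed convex set $Q\subset\R^n$, let $d(x;Q)$ be the Euclidean distance from $x$ to $Q$ and let $P(x;Q)$ be the projection. The problem of \cite{ANY} is
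\begin{equation}\label{P}
f_*:=\min\Big\{f(x):=\sum_{i=1}^p\alpha_i d(x;\Omega_i)-\sum_{j=1}^q\beta_jd(x;\Theta_j)\;\Big|\;x\in S\Big\}.
\end{equation}
Here $\alpha_i,\beta_j>0$, and the constraint set $S$ and the \emph{targets} $\Omega_i,\Theta_j$ are nonempty, closed and convex. As in \cite{ANY}, we assume throughout that one of the following holds:

\smallskip
(i) $S$ is bounded;\qquad (ii) $\sum_i\alpha_i>\sum_j\beta_j$ and every $\Omega_i$ is bounded.

\medskip
The method of \cite{ANY} is the d.c. algorithm (DCA) of Pham Dinh and Le Thi, with each subproblem solved exactly as the limit of a generalized Weiszfeld iteration. Its convergence theorem \cite[Theorem 5.3]{ANY} says that every limit point is critical, under the standing assumption that $S$ meets no $\Omega_i$. The authors observed nearly optimal values in experiments and noted that they had no proof of global optimality. Later work has treated smoothing for location problems \cite{NRG}, convergence of the whole DCA sequence for subanalytic data \cite{LHP18}, and directional stationarity of limit points \cite{PRA,LHP26,GH}. These results are local and do not bound $f(x)-f_*$. We know of no earlier global guarantee for \eqref{P} whose cost is polynomial in $n$ for every fixed accuracy, even when all targets are points.

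\medskip
Our purpose is to provide such a guarantee. Put $W=\sum_i\alpha_i+\sum_j\beta_j$, and let $\B(c;R)$ be a known ball that contains a solution. We call $x\in S$ an \emph{$\ve$-solution} if
\[
f(x)\le f_*+\ve WR .
\]
Our main result, Theorem~\ref{main}, gives a sequence of $\ve$-solutions all of whose limit points are critical. The sets may intersect, and one iteration costs one projection onto each set. Suppose, for instance, that $S$ is a ball or $\R^n$. Then the starting point costs ${\rm poly}(n,p+q)\exp(\widetilde O(\kappa))$ operations, where $\widetilde O$ hides logarithms of $1/\ve$ and $\kappa$ is as follows.
\begin{center}
\begin{tabular}{lcc}
targets & $\kappa$ & lower bound (Theorem~\ref{lower})\\ \hline
rank at most $r$ (Definition~\ref{rank}) & $(r+1)\ve^{-2}$ & $\ve^{-2+o(1)}$, already for balls\\
dimension at most $r$, $r\ge1$ & $r/\ve$ & $(r/\ve)^{1-o(1)}$\\
points (randomized method) & $\ve^{-3/5}$ & $\ve^{-1/2+o(1)}$
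\end{tabular}
\end{center}
Every set has rank at most $n$, so all instances of \cite[Theorem 5.3]{ANY} are covered. For sets of rank comparable with $n$ the cost is exponential in $n$, and the second lower bound shows that this cannot be avoided. For points, a gap between $1/2$ and $3/5$ remains.

\medskip
Several of our tools come from elsewhere. Searching a leading eigenspace is a familiar device \cite{ABS}. Nets were combined with matrix concentration for tensor problems in \cite{BH}, and a dimension-free scheme for maximizing sums of Gaussian kernels appears in \cite{LLMPT}. We also use the Gaussian shift argument behind the dual Sudakov inequality \cite[Section 3.3]{LT}, sampling in the manner of Maurey's empirical method, rounding by random signs \cite{NRT}, and hyperboloid smoothing \cite{EWW}. The main new step is Lemma~\ref{frob}: global optimality itself forces the cubic Taylor term of the objective to be small, and this makes it cheap to localize the solution further.

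\medskip
Section 2 collects definitions and tools. Section 3 constructs $\ve$-solutions for general targets, and Section 4 does so for points. Section 5 contains the algorithm and the main theorem. The lower bounds are proved in Section 6.

\section{Preliminaries}

We write $\B$ for the closed unit ball and take $0<\ve\le1/2$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. Put $g=\sum_i\alpha_id(\cdot;\Omega_i)$ and $h=\sum_j\beta_jd(\cdot;\Theta_j)$. A point $\ox\in S$ is \emph{critical} if
\[
\partial h(\ox)\cap\big(\partial g(\ox)+N(\ox;S)\big)\ne\emptyset ,
\]
where $N(\ox;S)$ is the normal cone. This is the notion used in \cite{ANY}.

\medskip
Under (i), any ball containing $S$ can serve as $\B(c;R)$. Under (ii), take $c\in S$ and $\rho>0$ with $\Omega_i\subset\B(c;\rho)$ for all $i$. With $\alpha=\sum\alpha_i$ and $\beta=\sum\beta_j$ we have $f(x)-f(c)\ge(\alpha-\beta)\|x-c\|-2\alpha\rho$, so we may take $R=2\alpha\rho/(\alpha-\beta)$. In both cases the sublevel sets of $f$ in $S$ are compact. We fix a solution $x^*\in\B(c;R)$.

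\medskip
The function $f$ is $W$-Lipschitz. Hence $\hat f:=f+Wd(\cdot;S)$ is $2W$-Lipschitz, and
\begin{equation}\label{pen}
f_*\le f(P(x;S))\le\hat f(x)\quad(x\in\R^n),\qquad \hat f(x^*)=f_* .
\end{equation}

\begin{Definition}\label{rank}{\rm
A set $Q\subset\R^n$ has \emph{rank at most $r$} if there is an affine subspace of dimension at most $r$, called an \emph{axis} of $Q$, such that every isometry of $\R^n$ that fixes this subspace pointwise maps $Q$ onto itself.}
\end{Definition}

Balls and $\R^n$ have rank $0$. Half-spaces, slabs and circular cones have rank at most $1$. An intersection of $r$ half-spaces, or of $r+1$ balls, has rank at most $r$. So does every set of dimension at most $r$; for such targets we take the affine hull as the axis. The axes are part of the input, and $r_S$ denotes the dimension of the axis of $S$.

\medskip
An \emph{operation} is an exact arithmetic operation or comparison, a square root, a projection onto one of the given sets, or a spectral decomposition of a symmetric matrix. In Section 4 we also draw random numbers and solve semidefinite programs of size polynomial in $n$, $p+q$ and $1/\ve$. We do not analyze rounding errors.

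\medskip
We use two elementary facts. First, for $0<\delta\le1$, the unit ball of a $k$-dimensional space has a $\delta$-net of at most $(C/\delta)^k$ points, which can be obtained from a cubic lattice. Second, if $M$ is positive semidefinite and $z$ is orthogonal to its $k$ leading eigenvectors, then
\begin{equation}\label{spec}
\la Mz,z\ra\le \|z\|^2\tr M/k .
\end{equation}
If $k$ exceeds the dimension, ``$k$ leading eigenvectors'' means all of them.

\begin{Proposition}\label{shift}{\rm (Gaussian shift; cf. \cite[Section 3.3]{LT})}
Let $\mathcal N$ be a seminorm on a Euclidean space and let $\gamma$ be a standard Gaussian vector with $\E\mathcal N(\gamma)\le b$. For every vector $z$ and every $t>0$,
\[
\mathbb P\big\{\mathcal N(z-\gamma/\sqrt t)\le 2b/\sqrt t\big\}\ge\tfrac12e^{-t\|z\|^2/2}.
\]
\end{Proposition}
\pf The symmetric set $D=\{\mathcal N\le2b\}$ has Gaussian measure at least $1/2$. For $v=\sqrt t\,z$, the measure of $D+v$ equals $e^{-\|v\|^2/2}\,\E[\mathbf 1_D(\gamma)\cosh\la v,\gamma\ra]$. \h

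\begin{Proposition}\label{nck}{\rm (Matrix Gaussian series; see \cite[Theorem 4.1.1]{T})}
For symmetric $k\times k$ matrices $T_a$ and independent standard Gaussian numbers $\gamma_a$, the operator norm satisfies
\[
\E\Big\|\sum_a\gamma_aT_a\Big\|\le\sqrt{2\log(2k)}\,\Big\|\sum_aT_a^2\Big\|^{1/2}.
\]
\end{Proposition}

\section{Global Approximation in the General Case}

In this section and the next we normalize $W=R=1$ and $c=0$. With $m=p+q$ we write
\[
f(x)=\sum_{i=1}^mw_id(x;Q_i),\qquad \pi_i=|w_i|,\qquad \sum_i\pi_i=1 .
\]
Suppose that all targets have rank at most $r$. Let $\Pi_i$ be the orthogonal projector onto the linear span of the axis of $Q_i$. Fix an ordered eigenbasis of $\sum_i\pi_i\Pi_i$, and let $V_k$ be spanned by the $k$ leading eigenvectors and the axis of $S$. Then $\dim V_k\le k+r_S+1$, and \eqref{spec} gives
\begin{equation}\label{tail}
\sum_i\pi_i\|\Pi_iz\|^2\le\frac{r+1}k\|z\|^2\qquad(z\perp V_k).
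\end{equation}
For $y\in V_k$ and $s\ge0$, the number $d(y+se;S)$ is the same for all unit vectors $e\perp V_k$.

\begin{Lemma}\label{expand}
Let $y\in V_k\cap\B$ and $0\le s\le1$, and let $e,e'$ be unit vectors orthogonal to $V_k$.\\[1ex]
{\rm (a)} One has $|f(y+se)-f(y+se')|\le8\sqrt{(r+1)/k}$.\\
{\rm (b)} Suppose that each target is contained in its axis and that $s\ge1/4$. Put $b_i=y-P(y;Q_i)$, $\rho_i=(\|b_i\|^2+s^2)^{1/2}$ and $v=\sum_iw_ib_i/\rho_i$. Then
\[
\Big|f(y+se)-\sum_iw_i\rho_i-s\la v,e\ra\Big|\le C(r+1)/k .
\]
\end{Lemma}
\pf We may assume $s>0$. Fix a target and omit its index. Put $x=y+se$, $x'=y+se'$, $\theta=\|\Pi e\|$ and $\theta'=\|\Pi e'\|$.

(a) An orthogonal map that fixes the range of $\Pi$ pointwise preserves $Q$. Therefore
\[
|d(x;Q)-d(x';Q)|\le\|\Pi(x-x')\|+\big|\,\|x-\Pi x\|-\|x'-\Pi x'\|\,\big| .
\]
Let $\sigma=(\|y-\Pi y\|^2+s^2)^{1/2}\ge s$. Since $y\perp e$, we have $\|x-\Pi x\|^2=\sigma^2-2s\la\Pi y,\Pi e\ra-s^2\theta^2$. Thus $\|x-\Pi x\|$ is within $3s\theta/\sigma\le3\theta$ of $\sigma$, and similarly for $x'$. It follows that $|d(x;Q)-d(x';Q)|\le4(\theta+\theta')$. Now apply \eqref{tail} and the Cauchy--Schwarz inequality.

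(b) Let $a_0=P(y;Q)$, so that $\la a_0,e\ra=-\la b,e\ra$. For $a\in Q$,
\[
\|x-a\|^2=\|y-a\|^2+s^2+2s\la b,e\ra-2s\la a-a_0,e\ra .
\]
Here $\|y-a\|^2\ge\|b\|^2+\|a-a_0\|^2$ and $|\la a-a_0,e\ra|\le\theta\|a-a_0\|$. Hence
\[
d(x;Q)^2=\rho^2+t,\qquad t=2s\la b,e\ra-\vartheta,\qquad 0\le\vartheta\le\theta^2 .
\]
As $\rho\ge1/4$, we have $|\la b,e\ra|\le\|a_0\|\theta\le(1+\rho)\theta\le5\rho\theta$, and so $|t|\le14\rho\theta$. The inequality $|\sqrt{\rho^2+t}-\rho-t/(2\rho)|\le t^2/(2\rho^3)$ now gives $|d(x;Q)-\rho-s\la b,e\ra/\rho|\le C\theta^2$. Sum over the targets and use \eqref{tail}. \h

\begin{Theorem}\label{sets}
An $\ve$-solution can be found deterministically in ${\rm poly}(n,m)(1/\ve)^{O(\kappa+r_S)}$ operations, where\\[1ex]
{\rm (a)} $\kappa=(r+1)\ve^{-2}$ if all targets have rank at most $r$;\\
{\rm (b)} $\kappa=(r+1)\ve^{-1}$ if all targets have dimension at most $r$.
\end{Theorem}
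\pf It suffices to list points, one of which satisfies $\hat f\le f_*+C\ve$. We then project them onto $S$, keep the best, use \eqref{pen}, and rescale $\ve$.

(a) Take $k=\lceil\kappa\rceil$ and fix a unit vector $e\perp V_k$, or $e=0$ if there is none. List the points $y+se$, with $y$ and $s$ in $\ve$-nets of $V_k\cap\B$ and $[0,1]$. Decomposing $x^*$ along $V_k$ and $V_k^\perp$ and applying Lemma~\ref{expand}(a), we see that the list has the required property.

(b) We process balls of radii $\varrho=1,\frac12,\frac14,\dots$ recursively, beginning with $\B$. Given such a ball, put $\ve'=\ve/\varrho$. If $\ve'>1/8$, list its center and stop. Otherwise translate and rescale so that the ball becomes $\B$, and form $V_k$ in these coordinates with $k=\lceil(r+1)/\ve'\rceil$. Then do two things.
\begin{itemize}
\item If $V_k\ne\R^n$, let $y$ and $s$ run through $\ve'$-nets of $V_k\cap\B$ and $[1/4,1]$. List $y+se$, where $e$ minimizes $\la v,e\ra$ over the unit vectors of $V_k^\perp$ and $v$ is as in Lemma~\ref{expand}(b).
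\item Process $\B(y;1/2)$ for every $y$ in a $1/4$-net of $V_k\cap\B$.
\end{itemize}
Suppose that the current ball contains $x^*$. If $\ve'>1/8$, its center is within $8\ve$ of $x^*$. Otherwise we work in the new coordinates. If $d(x^*;V_k)\ge1/4$, Lemma~\ref{expand}(b) shows that some listed point has error at most $C\ve'$, which is $C\ve$ in the original scale. If $d(x^*;V_k)<1/4$, one of the smaller balls contains $x^*$. This proves correctness.

The depth is $O(\log(1/\ve))$, and the values of $k$ along a branch sum to $O(\kappa)$. A ball has at most $C^{k+r_S+1}$ successors. Hence at most $(1/\ve)^{O(\kappa+r_S)}$ balls are processed, and each contributes at most $(1/\ve)^{O(\kappa+r_S)}$ points. \h

\section{Global Approximation in a Special Case}

When the targets are points, expansions of higher order are available. We first study a smooth problem on a sphere. The reduction of \eqref{P} to it is given in Theorem~\ref{points}.

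\medskip
Let $\ell$ be an integer larger than a suitable absolute constant. Let $Z$ be a Euclidean space with unit ball $\B$ and $2\le\dim Z\le\ell^5$. Let $u_1,\dots,u_m\in\B$ satisfy
\begin{equation}\label{iso}
\sum_i\pi_i\la u_i,z\ra^2\le\|z\|^2/\ell\qquad(z\in Z).
\end{equation}
Let $\phi_i\in C^4[-1,1]$ have derivatives of orders $1$ to $4$ bounded by $C$. Define
\[
F(z)=\sum_i\pi_i\phi_i(\la u_i,z\ra),\qquad |z|_4=\Big(\sum_i\pi_i\la u_i,z\ra^4\Big)^{1/4}.
\]
We assume that there is a unit vector $\oz$, unknown to the algorithm, such that
\begin{equation}\label{opt}
F(x)\ge F(\oz)-C\ell^{-2}-C|x-\oz|_4^4\qquad\text{whenever }\|x\|=1 .
\end{equation}
For $y,y+z\in\B$, Taylor's formula reads
\begin{equation}\label{taylor}
F(y+z)=F(y)+\la\nabla F(y),z\ra+\la H_yz,z\ra+T_y(z)+O(|z|_4^4).
\end{equation}
Here $H_y=\frac12\nabla^2F(y)$ and $T_y(z)=\sum_i\pi_ic_i\la u_i,z\ra^3$, with $c_i=\phi_i'''(\la u_i,y\ra)/6$. We also write $T_y(\cdot,\cdot,\cdot)$ for the associated symmetric trilinear form. By \eqref{iso} and H\"older's inequality,
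\begin{equation}\label{basic}
\|H_y\|\le C/\ell,\qquad |T_y(z)|\le C|z|_4^3,\qquad |T_y(z)-T_{y'}(z)|\le C|y-y'|_4|z|_4^3 .
\end{equation}

For $\ell^{-2}\le\tau\le\ell^{-1}$, a \emph{$\tau$-cell} is a compact convex set $K\subset\B$ that contains $\oz$ and satisfies
\[
|z|_4\le6\ell^{-1/2},\qquad |T_y(z)|\le\tau\qquad(y\in K,\ z\in K-K).
\]
All our cells will have explicit semidefinite descriptions of polynomial size. We show that a $\tau$-cell yields both a point with error $O(\tau)$ and a better cell.

\medskip
To \emph{guess} an unknown vector of norm at most $C$ in a known $k$-dimensional space means to draw a point uniformly from an $\ell^{-2}$-net. The guess is \emph{correct} if it lies within $\ell^{-2}$ of the vector, which has probability at least $\ell^{-O(k)}$. Probabilities below are conditional on the success of all earlier steps. A run that meets an empty set is abandoned.

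\begin{Lemma}\label{center}{\rm (Choice of a center)}
Given a $\tau$-cell $K$, with probability at least $\ell^{-O(\ell)}$ one finds $y\in K$ with the following property. If $s^2=1-\|y\|^2$ and $z'$ is the orthogonal projection of $z:=\oz-y$ onto $y^\perp$, then $\|z\|\le s$ and
\begin{equation}\label{cen}
0\le s^2-\|z'\|^2\le C/\ell,\qquad |z'|_4\le C\ell^{-1/2},\qquad F(\oz)=F(y)+\la H_yz',z'\ra+O(\tau).
\end{equation}
\end{Lemma}
\pf Write $\hat y=y/\|y\|$, with $\hat0=0$. Put $K_0=K$ and $y_j=P(0;K_j)$. For $j=0,\dots,\ell$, guess the four numbers $\la v,\oz\ra$ with
\[
v\in\mathcal V_j:=\{y_j,\ \nabla F(y_j),\ \hat y_j,\ H_{y_j}\hat y_j\}.
\]
Let $K_{j+1}$ consist of those $x\in K_j$ for which each $\la v,x\ra$ is within $\ell^{-2}$ of the guessed value. If all guesses are correct, then $\oz$ lies in every $K_j$, and $|\la v,x-x'\ra|\le2\ell^{-2}$ for $v\in\mathcal V_j$ and $x,x'\in K_{j+1}$.

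The projection inequality gives $\|y_{j+1}\|^2\ge\|y_j\|^2+\|y_{j+1}-y_j\|^2$. So we can select $j\in\{1,\dots,\ell\}$ with
\[
\|y_j-y_{j-1}\|^2+\|y_{j+1}-y_j\|^2\le2/\ell .
\]
Take $y=y_j$ and put $\Delta=y_{j+1}-y_j$. We have $\la v,z\ra=\la v,\Delta\ra+O(\ell^{-2})$ for $v\in\mathcal V_j$, and $\la v,\Delta\ra=O(\ell^{-2})$ for $v\in\mathcal V_{j-1}$. With \eqref{basic}, this gives
\begin{align*}
\la y,z\ra&=\la y_j-y_{j-1},\Delta\ra+O(\ell^{-2})=O(\ell^{-1}),\\
\la\nabla F(y),z\ra&=\la\nabla F(y_j)-\nabla F(y_{j-1}),\Delta\ra+O(\ell^{-2})=O(\ell^{-2}),\\
t:=\la\hat y,z\ra&=O(\ell^{-1/2}),\qquad \la H_y\hat y,z\ra=O(\ell^{-3/2}).
\end{align*}
Also $\la y,z\ra\ge0$, because $\oz\in K_j$. Since $z'=z-t\hat y$ and $s^2=\|z\|^2+2\la y,z\ra$, we obtain $\|z\|\le s$ and the first two claims of \eqref{cen}. Finally $\la H_yz',z'\ra=\la H_yz,z\ra+O(\ell^{-2})$, so the third claim follows from \eqref{taylor} and $z\in K-K$. \h

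\medskip
If $s=0$, then $y=\oz$ and we stop with output $y$. Assume $s>0$, and abbreviate $H=H_y$ and $T=T_y$. For an absolute constant $A>0$ chosen below, let $X$ solve the convex program
\[
\min\{\tr(HX)+A\Psi(X)\;|\;X\succeq0,\ Xy=0,\ \tr X=s^2\},\qquad \Psi(X):=\sum_i\pi_i\la Xu_i,u_i\ra^2 .
\]
The gradient of its objective at $X$ is $G=H+2A\sum_i\pi_i\la Xu_i,u_i\ra u_iu_i^\top$. Let $\mu$ be the least value of $\la G\zeta,\zeta\ra$ on the unit sphere of $y^\perp$. The optimality condition says that $\tr(GX)=\mu s^2$. Writing $\Psi=\Psi(X)$, we therefore have
\begin{equation}\label{kkt}
\mu s^2=\tr(HX)+2A\Psi,\qquad B(\zeta):=\la G\zeta,\zeta\ra-\mu\|\zeta\|^2\ge0\quad(\zeta\in y^\perp).
\end{equation}
Let $X=\sum_a\chi_ae_ae_a^\top$ be a spectral decomposition, and put $\xi=\sum_a\pm\sqrt{\chi_a}\,e_a$ with independent uniform signs. Then $\xi$ is symmetric, $\xi\perp y$, $\|\xi\|=s$, $\E\xi\xi^\top=X$ and $\E|\xi|_4^4\le3\Psi$. In particular $y+\xi$ is a unit vector.

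\begin{Lemma}\label{round}{\rm (Rounding)}
Put $\Phi=F(y)+\tr(HX)-F(\oz)$. For a suitable $A$, each of $\Phi$, $\Psi$ and $B(z')$ is at most $C\tau$. Moreover,
\[
\E F(y+\xi)\le F(\oz)+C\tau,\qquad \E|y+\xi-\oz|_4^4\le C\tau .
\]
\end{Lemma}
\pf By \eqref{taylor} and symmetry, $\E F(y+\xi)=F(\oz)+\Phi+O(\Psi)$. Also $\E|y+\xi-\oz|_4^4\le C(\Psi+\ell^{-2})$. Hence \eqref{opt} gives
\begin{equation}\label{low}
\Phi\ge-C_1(\Psi+\ell^{-2}),
\end{equation}
with $C_1$ independent of $A$. Fix $A=C_1+1$.

By \eqref{iso} we have $|\mu|\le\|G\|\le C/\ell$, so \eqref{cen} gives $\mu\|z'\|^2=\mu s^2+O(\ell^{-2})$. Using $2ab\le a^2+b^2$, and then \eqref{kkt} and \eqref{cen}, we get
\[
B(z')\le\la Hz',z'\ra+A\Psi+A|z'|_4^4-\mu s^2+C\ell^{-2}\le-\Phi-A\Psi+C\tau .
\]
Since $B(z')$ and $\Psi$ are nonnegative, $\Phi\le C\tau$. Inserting \eqref{low} gives $B(z')+\Psi\le C\tau$. The last two claims now follow from the first two sentences of the proof. \h

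\medskip
Define a Euclidean norm on $y^\perp$ by
\[
\|\zeta\|_*^2=\|\zeta\|^2/s^2+B(\zeta)/\tau .
\]
Then $\|\zeta\|\le\|\zeta\|_*$, and Lemma~\ref{round} gives $\|z'\|_*\le C_2$ for an absolute constant $C_2$. Consider the linear functional
\[
\Lambda(\zeta)=\E\big[3T(\zeta,\xi,\xi)-2s^{-2}\la\zeta,\xi\ra T(\xi)\big].
\]
It involves moments of the signs of order at most four, so it can be computed in polynomially many operations. Put
\[
Y=\{\zeta\in y^\perp\;|\;\la\nabla F(y),\zeta\ra=0,\ \Lambda(\zeta)=0\}.
\]
Let $\|T\|_{\rm F}$ be the Frobenius norm of the restriction of $T$ to $(Y,\|\cdot\|_*)$. Its square is the sum of the squared entries of the trilinear form in an orthonormal basis of that space.

\begin{Lemma}\label{frob}{\rm (Optimality bounds the cubic term)}
One has $\|T\|_{\rm F}^2\le C\sqrt{\tau/\ell}$.
\end{Lemma}
\pf We first show that
\begin{equation}\label{cubic}
|T(\zeta)|\le C\big(\tau+\tau\|\zeta\|_*^3+|\zeta|_4^4\big)\qquad(\zeta\in Y).
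\end{equation}
Let $\|\zeta\|_*<1$ and put $\nu=1-\|\zeta\|^2/s^2\in(0,1]$. Given $\xi$, the equation $\|\zeta+t\xi\|=s$ reads
\[
t^2=\nu-2s^{-2}\la\zeta,\xi\ra t .
\]
It has one negative and one positive root, both in $[-2,2]$. Choose one of them at random so that $\E[t\,|\,\xi]=0$. The equation then gives $\E[t^2|\,\xi]=\nu$ and $\E[t^3|\,\xi]=-2\nu s^{-2}\la\zeta,\xi\ra$. The point $x=y+\zeta+t\xi$ is a unit vector, and $\E|x-\oz|_4^4\le C(\tau+|\zeta|_4^4)$. By \eqref{taylor},
\[
\E F(x)=F(y)+\la H\zeta,\zeta\ra+\nu\tr(HX)+T(\zeta)+\nu\Lambda(\zeta)+O(\tau+|\zeta|_4^4).
\]
Here $\Lambda(\zeta)=0$. Since $H\preceq G$, \eqref{kkt} gives
\[
\la H\zeta,\zeta\ra-(1-\nu)\tr(HX)\le B(\zeta)+(1-\nu)\big(\mu s^2-\tr(HX)\big)\le\tau+2A\Psi .
\]
Lemma~\ref{round} now yields $\E F(x)-F(\oz)\le T(\zeta)+C(\tau+|\zeta|_4^4)$. Comparing with \eqref{opt}, and doing the same for $-\zeta$, we get $|T(\zeta)|\le C(\tau+|\zeta|_4^4)$. This extends to $\|\zeta\|_*=1$ by continuity. For $\|\zeta\|_*>1$ we apply it to $\zeta/\|\zeta\|_*$, and \eqref{cubic} follows.

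Next we test \eqref{cubic} on a random vector. Define $v_i\in Y$ by $\la v_i,\zeta\ra_*=\la u_i,\zeta\ra$ for $\zeta\in Y$. Then $\|v_i\|\le\|v_i\|_*\le1$, and on $(Y,\|\cdot\|_*)$ we have $T=\sum_i\pi_ic_iv_i^{\otimes3}$. Consequently
\[
\|T\|_{\rm F}^2=\sum_i\pi_ic_iT(v_i).
\]
Draw an index $i$ with probability $\pi_i$. Independently, let $\eta$ be $2$ with probability $1/3$ and $-1$ otherwise, so that $\E\eta=0$ and $\E\eta^3=2$. Put $\omega=\eta\,c_i^{1/3}v_i$, with the real cube root. Then $\E\omega=0$, $\|\omega\|_*\le C$ and $\E T(\omega)=2\|T\|_{\rm F}^2$. By \eqref{iso}, the second and fourth moments of each $\la u_j,\omega\ra$ are at most $C/\ell$.

Let $\zeta=k^{-1/2}(\omega_1+\dots+\omega_k)$, where the $\omega_j$ are independent copies of $\omega$. Expanding the powers gives
\[
\E T(\zeta)=2k^{-1/2}\|T\|_{\rm F}^2,\qquad \E\|\zeta\|_*^4\le C,\qquad \E|\zeta|_4^4\le \frac C{k\ell}+\frac C{\ell^2}.
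\]
So \eqref{cubic} implies $\|T\|_{\rm F}^2\le C\sqrt k\,(\tau+1/(k\ell))$. Take $k=\lceil1/(\ell\tau)\rceil\le2/(\ell\tau)$. \h

\begin{Lemma}\label{refine}{\rm (Refinement of a cell)}
With probability at least $\ell^{-O(\ell)}$ one finds a $\tau'$-cell $K'\subset K$, where $\tau'=C_3\tau^{1/4}\ell^{-5/4}$ and $C_3\ge1$ is an absolute constant.
\end{Lemma}
\pf Within $y^\perp$, orthogonality and operator norms in this proof refer to $\|\cdot\|_*$. The quadratic form $\zeta\mapsto\|T(\zeta,\cdot,\cdot)\|_{\rm F}^2$ on $Y$ has trace $\|T\|_{\rm F}^2$. Let $Y_1$ be the orthogonal complement in $Y$ of its $\ell$ leading eigenvectors. For $\zeta\in Y_1$, let $\mathcal N(\zeta)$ be the operator norm of $T(\zeta,\cdot,\cdot)$ restricted to $Y_1\times Y_1$. The slices $T_a$ of $T|_{Y_1}$ in an orthonormal basis of $Y_1$ satisfy, by symmetry and \eqref{spec},
\[
\sum_a\|T_a\zeta\|_*^2\le\|T(\zeta,\cdot,\cdot)\|_{\rm F}^2\le\|T\|_{\rm F}^2\|\zeta\|_*^2/\ell\qquad(\zeta\in Y_1).
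\]
For a standard Gaussian vector $\gamma$ in $Y_1$, Proposition~\ref{nck} gives $\E\mathcal N(\gamma)\le C\|T\|_{\rm F}\sqrt{(\log\ell)/\ell}$.

Let $Y_0$ be spanned by $y$ and the orthogonal complement of $Y_1$ in $y^\perp$. Then $Z=Y_0\oplus Y_1$ and $\dim Y_0\le\ell+3$. Denote the two components of a vector by superscripts $0$ and $1$. For $z=\oz-y$, the component $z^1$ is the orthogonal projection of $z'$ onto $Y_1$. Hence $\|z^1\|_*\le C_2$ and $\|z^0\|\le1+C_2$. Let $g_0$ be a guess of $z^0$ in the original norm, and put $g_1=\gamma/\sqrt{\ell\log\ell}$. Define $K'$ as the set of $x\in K$ with
\[
\|(x-y)^0-g_0\|\le\ell^{-2},\qquad \|(x-y)^1\|_*\le C_2,\qquad \mathcal N\big((x-y)^1-g_1\big)\le C\|T\|_{\rm F}/\ell .
\]
By Proposition~\ref{shift} with $t=\ell\log\ell$, we have $\oz\in K'$ with probability at least $\ell^{-O(\ell)}$.

Let $\Delta\in K'-K'$. Then $\|\Delta-\Delta^1\|\le2\ell^{-2}$. As $T$ is $C$-Lipschitz on $3\B$, Lemma~\ref{frob} gives
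\[
|T(\Delta)|\le\mathcal N(\Delta^1)\|\Delta^1\|_*^2+C\ell^{-2}\le C\|T\|_{\rm F}/\ell+C\ell^{-2}\le C\tau^{1/4}\ell^{-5/4}.
\]
By \eqref{basic}, replacing $T=T_y$ by $T_{y'}$ with $y'\in K'$ adds at most $C\ell^{-2}$. Finally, $\ell^{-2}\le\tau'\le\ell^{-1}$ because $\ell$ is large. \h

\begin{Proposition}\label{sphere}
There is a procedure using polynomially many operations that succeeds with probability at least $\ell^{-O(\ell\log\log\ell)}$. Conditionally on success, it outputs a random unit vector $x$ with
\[
\E F(x)\le F(\oz)+C\ell^{-5/3},\qquad \E|x-\oz|_4^4\le C\ell^{-5/3}.
\]
\end{Proposition}
\pf A standard Gaussian vector $\gamma$ in $Z$ has $\E|\gamma|_4\le3^{1/4}$. By Proposition~\ref{shift} and \eqref{basic}, the set $\{x\in\B\;|\;|x-\gamma/\sqrt\ell|_4\le3\ell^{-1/2}\}$ is a $C\ell^{-3/2}$-cell with probability at least $e^{-\ell/2}/2$. Apply Lemmas~\ref{center}--\ref{refine} repeatedly. If $\tau=\sigma\ell^{-5/3}$, then $\tau'=C_3\sigma^{1/4}\ell^{-5/3}$. Initially $\sigma=C\ell^{1/6}$, so after $O(\log\log\ell)$ rounds we have $\sigma\le2C_3^{4/3}$. Apply Lemmas~\ref{center} and \ref{round} to the last cell, and output $y+\xi$. \h

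\begin{Theorem}\label{points}
Suppose that all targets are points, and let $\kappa=\ve^{-3/5}\log\log(8/\ve)$. In ${\rm poly}(n,m)(1/\ve)^{O(\kappa+r_S)}$ operations one can find a point of $S$ that is an $\ve$-solution with probability at least $2/3$.
\end{Theorem}
\pf Let $Q_i=\{a_i\}$, put $a_0=c$, and take $\ell=\lceil C\ve^{-3/5}\rceil$ with $C$ large. We always include the candidates $P(a_i;S)$ for $0\le i\le m$. So we may assume that $\varrho^*:=\min_{0\le i\le m}\|x^*-a_i\|$ lies in $(\ell^{-2},1]$. We describe one trial.

Choose at random an index $i$ and a power $\varrho$ of $1/2$ in $(\ell^{-2},1]$. With probability at least $1/(Cm\log\ell)$, the index attains $\varrho^*$ and $\varrho/2<\varrho^*\le\varrho$. Move the origin to the chosen point and divide all lengths by $\varrho$. Errors can only decrease when we scale back. Now $1/2<\|x^*\|\le1$ and $\|x^*\|\le\|x^*-a_i\|$ for all $i$. Hence $\|a_i\|\le2\|x^*-a_i\|$, and
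\[
\|x^*-a_i\|\ge\rho_i/2,\qquad\text{where }\rho_i:=\max\{1,\|a_i\|\}.
\]
Put $u_i=a_i/\rho_i$ and form the spaces $V_k$ of Section 3 with $r=0$. By \eqref{tail},
\begin{equation}\label{tail2}
\sum_i\pi_i\la u_i,z\ra^2\le\|z\|^2/k\qquad(z\perp V_k).
\end{equation}

If $V_\ell=\R^n$, we simply guess $x^*$. Otherwise write $x^*=y^*+s^*z^\circ$, with $y^*\in V_\ell$, $s^*\in[0,1]$ and a unit vector $z^\circ\perp V_\ell$. Guess $y^*$ and $s^*$, obtaining $y_0\in V_\ell$ and $s_0\in[0,1]$. For unit vectors $z\perp V_\ell$ put $x(z)=y_0+s_0z$. Then $d(x(z);S)$ is constant, $\hat f(x(z^\circ))=f_*+O(\ell^{-2})$, and
\[
\|x(z)-a_i\|=\rho_i\sqrt{t_i(\la u_i,z\ra)},\qquad t_i(\eta):=\frac{\|y_0-a_i\|^2+s_0^2}{\rho_i^2}-\frac{2s_0\eta}{\rho_i}.
\]
Note that $t_i\ge-2$ on $[-1,1]$ and that $t_i(\la u_i,z^\circ\ra)\ge1/9$.

Let $\psi(t)=\sqrt t$ for $t\ge1/18$, and extend $\psi$ to $[-2,1/18]$ by its Taylor polynomial of degree four at $1/18$. Define $F$ by means of $\phi_i={\rm sign}(w_i)\,\rho_i\,\psi\circ t_i$. Since $|t_i'|\le2/\rho_i$ and $\rho_i\ge1$, the derivatives of $\phi_i$ of orders $1$ to $4$ are bounded by $C$. Replacing the square root by $\psi$ changes the $i$th distance only if $|\la u_i,z-z^\circ\ra|\ge\rho_i/36$. The change is then at most $C\rho_i\le C\la u_i,z-z^\circ\ra^4$. Therefore
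\begin{equation}\label{model}
\hat f(x(z))-f_*=F(z)-F(z^\circ)+O\big(\ell^{-2}+|z-z^\circ|_4^4\big).
\end{equation}

It remains to reduce the dimension. Fix a unit vector $e\perp V_{\ell^4}$, or $e=0$ if there is none. Let $Z=(V_{\ell^4}\cap V_\ell^\perp)+\R e$, so that $\dim Z\le\ell^4+1$. Obtain the unit vector $\oz\in Z$ from $z^\circ$ by replacing its component in $V_{\ell^4}^\perp$ with a multiple of $e$ of the same length. By \eqref{tail2}, $\sum_i\pi_i\la u_i,\oz-z^\circ\ra^2\le4\ell^{-4}$. Hence $|F(\oz)-F(z^\circ)|\le C\ell^{-2}$ and $|\oz-z^\circ|_4^4\le16\ell^{-4}$. So \eqref{model} holds with $\oz$ in place of $z^\circ$. Its left side is nonnegative by \eqref{pen}, which proves \eqref{opt}. After projecting the $u_i$ onto $Z$, we also have \eqref{iso}.

If $\dim Z=1$, choose a unit vector $z\in Z$ at random; it equals $\oz$ with probability $1/2$. Otherwise let $z$ be the output of Proposition~\ref{sphere}. Conditionally on success, the nonnegative variable $\hat f(x(z))-f_*$ has mean at most $C\ell^{-5/3}\le\ve/2$. By Markov's inequality and \eqref{pen}, one trial thus gives an $\ve$-solution $P(x(z);S)$ with probability at least $m^{-1}\ell^{-O(\ell\log\log\ell+r_S)}$. Run twice the reciprocal of this number of independent trials and keep the best candidate. \h

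\section{DCA with a Single Weiszfeld Step}

We return to the original scale of \eqref{P}. The algorithm below starts from the point constructed above. It replaces each inner loop of \cite{ANY} by one smoothed Weiszfeld step.

\medskip
{\bf Step 1.} Choose $\lambda>0$. Compute $x_0\in S$ by Theorem~\ref{sets} or Theorem~\ref{points}, with accuracy $\ve/2$.

\smallskip
{\bf Step 2.} Given $x_k$, put $\delta_k=\ve R/(2k+2)$ and
\[
v_k=\sum_{j:\,x_k\notin\Theta_j}\beta_j\frac{x_k-P(x_k;\Theta_j)}{d(x_k;\Theta_j)},\qquad
\omega_{ik}=\frac{\alpha_i}{\sqrt{d(x_k;\Omega_i)^2+\delta_k^2}},\qquad L_k=\lambda+\sum_i\omega_{ik}.
\]

{\bf Step 3.} Set
\[
x_{k+1}=P\Big(\frac1{L_k}\Big[\sum_i\omega_{ik}P(x_k;\Omega_i)+\lambda x_k+v_k\Big];S\Big)
\]
and repeat Step 2 with $k+1$ in place of $k$.

\begin{Theorem}\label{main}{\rm (Critical and globally $\ve$-optimal limit points)}
Consider problem \eqref{P} with arbitrary nonempty closed convex sets satisfying {\rm (i)} or {\rm (ii)}. The sequence $\{x_k\}$ is bounded, and each of its limit points is critical. Moreover, every iterate and every limit point $x$ satisfies
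\begin{equation}\label{glob}
f(x)\le f_*+\ve WR .
\end{equation}
Step 1 takes ${\rm poly}(n,p+q)(1/\ve)^{O(\kappa+r_S)}$ operations, where\\[1ex]
{\rm (a)} $\kappa=(r+1)\ve^{-2}$ if all targets have rank at most $r$;\\
{\rm (b)} $\kappa=(r+1)\ve^{-1}$ if all targets have dimension at most $r$;\\
{\rm (c)} $\kappa=\ve^{-3/5}\log\log(8/\ve)$ if all targets are points.\\[1ex]
In case {\rm (c)} Step 1 is randomized, and the assertion \eqref{glob} holds with probability at least $2/3$.
\end{Theorem}
\pf The cost was established in Theorems~\ref{sets} and \ref{points}. The functions
\[
g_k(x)=\sum_i\alpha_i\sqrt{d(x;\Omega_i)^2+\delta_k^2}
\]
are convex, differentiable and $W$-Lipschitz, and $g\le g_{k+1}\le g_k\le g+W\delta_k$. Concavity of the square root and the bound $d(x;\Omega_i)\le\|x-P(x_k;\Omega_i)\|$ give
\[
g_k(x)\le g_k(x_k)+\la\nabla g_k(x_k),x-x_k\ra+\tfrac12L_k\|x-x_k\|^2 .
\]
We have $v_k\in\partial h(x_k)$ and $\nabla g_k(x_k)=\sum_i\omega_{ik}(x_k-P(x_k;\Omega_i))$. With $\Delta_k=x_{k+1}-x_k$, Step 3 means that
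\begin{equation}\label{vi}
\la\nabla g_k(x_k)-v_k+L_k\Delta_k,\;x-x_{k+1}\ra\ge0\qquad(x\in S).
\end{equation}
Put $\varphi_k=g_k(x_k)-h(x_k)$. Taking $x=x_k$ in \eqref{vi}, we obtain $\varphi_{k+1}\le\varphi_k-\frac12L_k\|\Delta_k\|^2$. Hence
\[
f_*\le f(x_k)\le\varphi_k\le f(x_0)+\ve WR/2 .
\]
This proves boundedness, and it proves \eqref{glob} whenever $x_0$ is an $\ve/2$-solution. It also shows that $\sum_kL_k\|\Delta_k\|^2<\infty$. As $L_k\ge\lambda$, we have $\Delta_k\to0$.

Suppose that $x_k\to\ox$ and $L_k\Delta_k\to0$ along a subsequence. Along a further subsequence, $\nabla g_k(x_k)\to u$ and $v_k\to v$. The subgradient inequalities pass to the limit, since $g_k\to g$ uniformly. Thus $u\in\partial g(\ox)$ and $v\in\partial h(\ox)$. By \eqref{vi}, $v-u\in N(\ox;S)$, so $\ox$ is critical.

Now let $\ox$ be a limit point that is not critical. By the previous paragraph, there are $\eta>0$ and $k_0$ such that $L_k\|\Delta_k\|\ge\eta$ for all $k$ in
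\[
\mathcal K=\{k\ge k_0\;|\;\|x_k-\ox\|\le\eta\}.
\]
Then $\sum_{k\in\mathcal K}\|\Delta_k\|\le\eta^{-1}\sum_kL_k\|\Delta_k\|^2<\infty$. Choose $k_1\ge k_0$ such that $\|x_{k_1}-\ox\|<\eta/2$ and the tail of the first series from $k_1$ is less than $\eta/2$. By induction, every $k\ge k_1$ belongs to $\mathcal K$. It follows that $\sum_{k\ge k_1}\eta/L_k<\infty$. This contradicts $L_k\le\lambda+2W(k+1)/(\ve R)$. \h

\begin{Remark}{\rm
Any method that does not increase $f$ inherits \eqref{glob} when started at $x_0$. This applies to the original algorithm of \cite{ANY}. It also applies to the method of \cite{GH}, whose limit points are almost surely directionally stationary \cite[Theorem 4.1]{GH}.}
\end{Remark}

\section{Lower Bounds for the Exponents}

The randomized \emph{Exponential Time Hypothesis} (ETH) asserts that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT with $k$ variables in time $O(2^{\delta k})$. We use the following standard consequence of the sparsification lemma \cite{IPZ}, the PCP theorem with quasilinear length \cite{D}, and the linear-size reductions of \cite{PY}. There are constants $D$ and $\eta>0$ such that, under this hypothesis and for every $\gamma\in(0,1)$, the size ${\rm mc}$ of a maximum cut in graphs with $N$ vertices and degrees at most $D$ cannot be estimated within $\eta N$ in time $\exp(O(N^{1-\gamma}))$.

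\begin{Theorem}\label{lower}
Assume the randomized ETH and let $0<\gamma<1/2$. Consider instances with rational data in which $S$ is the unit ball of a coordinate hyperplane, so that $R=1$ and $r_S\le1$. No algorithm finds an $\ve$-solution with probability $2/3$ in time $\mathcal T$ times a polynomial in the input length, in any of the following cases:\\[1ex]
{\rm (a)} the targets are balls and $\mathcal T=\exp(\ve^{-2+\gamma})$;\\
{\rm (b)} the targets are parallelotopes of dimension at most $r$ and $\mathcal T=\exp((r/\ve)^{1-\gamma})$;\\
{\rm (c)} the targets are points and $\mathcal T=\exp(\ve^{-1/2+\gamma})$.\\[1ex]
Assertion {\rm (b)} remains true if we fix $r=1$, or if we fix a sufficiently small $\ve$.
\end{Theorem}
\pf Take a graph as above, and add isolated vertices so that $N$ is a square. Let $a=N^{-1/2}$ and $\mathcal C=[-a,a]^N$. We work in $\R^N\times\R$ and identify $S$ with the unit ball of $\R^N$, which contains $\mathcal C$. In each case we build $f$ so that its value at an $\ve$-solution determines ${\rm mc}$ within $\eta N$ for large $N$. Rounding the data to $O(\log N)$ bits changes $f$ on $S$ by $o(1)$ and is harmless. Below, $c_0>0$ is a small constant and $M$ is a large constant.

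(a) Let
\[
f(x)=D\sum_v(|x_v|-a)_+-\sum_{uv\text{ edge}}|x_u-x_v| .
\]
This is a signed sum of distances to half-spaces, with $W=O(N)$. Projection onto $\mathcal C$ does not increase $f$, and $f$ is concave on $\mathcal C$. Hence $f_*=-2a\,{\rm mc}$. Replace each half-space by the ball of radius $N$ inside it that touches its boundary at the boundary point nearest the origin. Each distance changes on $S$ by $O(1/N)$, so $f$ changes by $O(1)$. Thus $\ve=c_0N^{-1/2}$ suffices.

(b) Put $\Gamma(x)=\sum_{uv\text{ edge}}(x_u-x_v)^2$. On $S$ this function is at most $2D$ and is $4D$-Lipschitz. Its maximum on $\mathcal C$ is $4\,{\rm mc}/N$ and is attained at a vertex. With $A=4D^2/\eta$ we have $At^2-4Dt\ge-\eta$ for all $t$, and so
\begin{equation}\label{cut}
A\,d(x;\mathcal C)^2-\Gamma(x)\ge-4\,{\rm mc}/N-\eta\qquad(x\in S).
\end{equation}
The left side equals $-4\,{\rm mc}/N$ at some vertex of $\mathcal C$.

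Let $1\le r\le N$. Associate the coordinate vector $e_v$ with a vertex $v$, and $(e_u-e_v)/\sqrt2$ with an edge $uv$. Split the vertices into $O(N/r)$ groups and the edges into $O(N/r)$ matchings, all of size at most $r$. Each part gives an orthonormal system $\mathcal G$. For $0\le b\le1$ let
\[
Q_b=\Big\{\sum_{e\in\mathcal G}t_ee\;\Big|\;|t_e|\le b\Big\}\times\{M\}.
\]
For $x\in S$, the numbers $d(x;Q_b)^2$ and $d(x;Q_1)^2$ lie in $[M^2,M^2+1]$ and differ by $\sum_{e\in\mathcal G}(|\la e,x\ra|-b)_+^2$. Therefore
\[
2M\big(d(x;Q_b)-d(x;Q_1)\big)=\big(1+O(M^{-2})\big)\sum_{e\in\mathcal G}(|\la e,x\ra|-b)_+^2 .
\]
Add these expressions, with $b=a$ and coefficient $A$ for the vertex groups, and with $b=0$ and coefficient $-2$ for the matchings. For large $M$, the resulting $f$ is within $\eta$ of the left side of \eqref{cut} on $S$. It has $W=O(N/r)$, so $\ve=c_0r/N$ suffices. The choices $r=1$ and $r=N$ give the last sentence of the theorem.

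(c) Let $U(x)=AN\sum_vx_v^4-2A\sum_vx_v^2-\Gamma(x)$. Then
\[
U(x)+A=AN\sum_v(x_v^2-a^2)^2-\Gamma(x)\ge A\,d(x;\mathcal C)^2-\Gamma(x),
\]
with equality at the vertices of $\mathcal C$. By \eqref{cut}, $A+\min_SU$ is within $\eta$ of $-4\,{\rm mc}/N$.

For a unit vector $e\in\R^N$ and $|b|\le2$, consider the point $a_b=(be,\sqrt{M^2-b^2})$. For $x\in S$ put $t=\la e,x\ra$ and $\rho^2=M^2+\|x\|^2$, so that $\|x-a_b\|=\sqrt{\rho^2-2bt}$. The binomial series gives
\[
\chi_b:=2\|x-a_0\|-\|x-a_b\|-\|x-a_{-b}\|=b^2t^2\rho^{-3}+\tfrac54b^4t^4\rho^{-7}+O(t^6\rho^{-11}).
\]
Hence
\[
M^3\chi_1=\big(1+O(M^{-2})\big)t^2,\qquad \tfrac1{15}M^7(\chi_2-4\chi_1)=\big(1+O(M^{-2})\big)t^4 .
\]
Substitute these expressions for the squares and fourth powers of linear forms in $U$. We obtain a signed sum $f$ of distances to points, with $W=O(N^2)$ and
\[
|f-U|\le CM^{-2}(U+4A+4D)\quad\text{on }S.
\]
Since $\min_SU\le0$, for large $M$ we get $|f_*-\min_SU|\le CM^{-2}(4A+4D)\le\eta$. So $\ve=c_0N^{-2}$ suffices.

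In all three cases $\mathcal T\le\exp(O(N^{1-\gamma/2}))$, which contradicts the hypothesis. \h

\end{document}
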